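\documentclass[graybox]{svmult}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title*{$\Lambda(p)$ Sets of Integers of Maximal Size: A Deterministic Polynomial-Time Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{$\Lambda(p)$ Sets of Integers of Maximal Size}
\institute{}
\maketitle

\abstract{
A set of frequencies has the $\Lambda(p)$ property if the $L^p$ and $L^2$ norms are comparable on its span.
For every $p>2$, Bourgain showed that any $N$ integers contain a $\Lambda(p)$ set of size $N^{2/p}$ whose constant depends only on $p$, and this size is optimal for intervals.
His sets are random.
This chapter makes three contributions:
(i) we develop a machine which assembles small sets of frequencies into large ones while keeping the relevant constant bounded;
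(ii) we use it to construct partial Fourier matrices with a norm bound on every column submatrix; and
(iii) we deduce that for each fixed $p>2$, sets of Bourgain's size and with bounded constant can be found deterministically, in time polynomial in the length of the list of $N$ integers.
}

\section{Introduction}

A set $\cB\subseteq\Z$ is said to have \textit{$\Lambda(p)$ constant} at most $K$ if
\begin{equation*}
\bigg\|\sum_{x\in\cB}c_xe^{2\pi ixy}\bigg\|_{L^p[0,1]}\leq K\bigg(\sum_{x\in\cB}|c_x|^2\bigg)^{1/2}
\end{equation*}
for all finitely supported coefficients. Throughout, $p>2$.
This is a strong uncertainty principle: by H\"older's inequality, a signal with spectrum in $\cB$ puts at most a fraction $K^2\tau^{1-2/p}$ of its energy on any set of measure $\tau$.
Taking every $c_x=1$ shows that such a subset of $\{1,\ldots,N\}$ has $O(K^2N^{2/p})$ elements~\cite{Rudin}.
Bourgain~\cite{Bourgain89} proved that random sets attain this bound, thereby solving Rudin's $\Lambda(p)$ problem. Other proofs are due to Talagrand~\cite{Talagrand} and to Burstein, Iosevich and Krause~\cite{BIK}.

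Each of these proofs draws the set at random, and none supplies an efficient test of the outcome.
Szarek and Wolff~\cite{SW} ask for sets which are explicit or come from a feasible algorithm, particularly when $2<p<4$.
We make the goal precise as follows:

\begin{definition}
Let $\mathrm{Ex}\Lambda[p]$ denote the statement that a deterministic algorithm finds, in time $N^{O(1)}$, a subset of $\{1,\ldots,N\}$ of the given size $\lceil N^{2/p}\rceil$ whose $\Lambda(p)$ constant is bounded independently of $N$.
\end{definition}

For even $p$, the $L^p$ norm counts solutions of a linear equation, and $\mathrm{Ex}\Lambda[p]$ follows from classical constructions of sets with distinct sums~\cite{Rudin}.
For $2<p<4$, this method gives only $O(\sqrt N)$ frequencies.
Curvature goes further. Decoupling~\cite{BD} shows that the lattice paraboloid over $\Z^d$ satisfies the inequality for $p=2+4/d$ up to a factor $N^{\epsilon}$.
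Below that exponent, the loss was recently removed for $d=1$ in~\cite{DFGGL}; see~\cite{Lossless} for higher dimensions.
However, the paraboloid has maximal size only at $p=2+4/d$, where its constant is unbounded (see~\cite{Bourgain93} for $d=1$).

Our starting point is a related problem in compressed sensing.
The restricted isometries of Bourgain, Dilworth, Ford, Konyagin and Kutzarova~\cite{BDFKK} rely on a dense set of residues, all of whose large subsets have small additive energy.
They obtain one by restricting digits.
Mixon~\cite{Mixon} isolated this property as a hypothesis of a general ``machine'' and encouraged the search for better sets.
(See~\cite{FKS,KM} for later work on restricted isometries.)
The $\Lambda(p)$ property is a stronger way to deny additive structure to all subsets at once, but a set defined by restricting digits loses a constant factor with each digit.
This suggests two questions:
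\begin{itemize}
\item Can we tie the digits together so that these constants do not accumulate?
\item Can we do so without giving up any density?
\end{itemize}
We answer both in the affirmative.

\begin{theorem}
\label{thm.lambda}
For every $p>2$, there are a constant $C_p$ and a deterministic algorithm with the following property.
Given a list $\cA$ of $N$ distinct integers and the number $\lceil N^{2/p}\rceil$, it finds $\cB\subseteq\cA$ of size $\lceil N^{2/p}\rceil$ with $\Lambda(p)$ constant at most $C_p$, in time polynomial in the length of the input.
In particular, $\mathrm{Ex}\Lambda[p]$ holds for every $p>2$.
\end{theorem}

The size is included in the input only because $p$ might not be efficiently computable.
Theorem~\ref{thm.lambda} follows from a statement about the unitary $N\times N$ Fourier matrix $F$:

\begin{theorem}
\label{thm.fourier}
For every $b\in(0,1)$, there are $\kappa,C_b>0$ and a deterministic algorithm with the following property.
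Given $N$ and an integer within a factor $3$ of $N^{1-b}$, it finds in time $N^{O(1)}$ a set $Y$ of $\Theta(N^{1-b})$ rows such that every set $T$ of columns satisfies
\begin{equation*}
\|F_{Y,T}\|^2\leq C_b\Big((|T|/N)^{b+\kappa}+N^{-b}|T|^{b-\kappa}\Big).
\end{equation*}
\end{theorem}

\begin{corollary}
\label{cor}
Let $p>2$ be rational.
\begin{description}[(ii)]
\item[(i)] There is an infinite set of positive integers which is $\Lambda(p)$, is not $\Lambda(q)$ for any $q>p$, and has $\Theta(N^{2/p})$ elements up to $N$, which can be listed in time $N^{O(1)}$.
\item[(ii)] If $p\leq4$, then for every odd prime $P$, one can find in time $P^{O(1)}$ a set of $\Theta(P^{2/p})$ residues, every subset $S$ of which has additive energy $O(|S|^{4-p/2})$. This exponent is optimal.
\end{description}
\end{corollary}

The running times are polynomial in $N$, not in $\log N$, and their degrees depend on $p$ and are large.
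Also, Theorem~\ref{thm.fourier} is only an upper bound, and it does not give new restricted isometries.

Section~2 collects our tools, and Section~3 describes how to combine many small sets into a large one.
Section~4 states the main result about this construction, \textit{the concatenation machine}, and deduces the statements above.
Section~5 proves three technical lemmas.

\section{Preliminaries}

We first describe the quantity that we will control, and then explain how to remove the randomness from our choices.

\subsection{The Overall Strategy}

Write $\Z_R=\Z/R\Z$ and $e(s)=e^{2\pi is}$.
The \textit{spectrum} of $f(y)=\sum_xc_xe(xy/R)$ is $\{x:c_x\neq0\}$.
Integrals and $L^p$ norms use the uniform probability measure, while $\ell_s$ norms use counting measure.
For coprime moduli, we identify $\Z_{R_1R_2}$ with $\Z_{R_1}\times\Z_{R_2}$ in such a way that characters factor.
For $Y,T\subseteq\Z_R$, put
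\begin{equation*}
m_Y(T):=\|F_{Y,T}\|^2=\max\bigg\{\int_T|f|^2:\|f\|_2=1,~f\mbox{ has spectrum in }Y\bigg\}.
\end{equation*}
This is monotone and subadditive in $T$, and unchanged by translating $Y$.
All of our moduli tend to infinity, and $o(1)$ is understood in this sense.

\begin{definition}
A set $Y\subseteq\Z_R$ of density $\delta=R^{-\beta+o(1)}$ is \textit{$(\beta,\kappa,K,L)$-spread} if
\begin{equation*}
m_Y(T)\leq K(|T|/R)^{\beta+\kappa}+L\delta|T|^{\beta-\kappa}
\end{equation*}
for every $T\subseteq\Z_R$. Here $K,L\geq1$. We call $\beta$ the \textit{exponent} and $L$ the \textit{loss}.
\end{definition}

\begin{lemma}
\label{lem.lp}
Let $b=1-2/p$. If $Y\subseteq\Z_R$ is $(b,\kappa,O(1),O(1))$-spread and has density $O(R^{-b})$, then $\|f\|_p=O(\|f\|_2)$ for every $f$ with spectrum in $Y$.
\end{lemma}

\begin{proof}
Suppose $\|f\|_2=1$, and let $f_i$ be the $i$th largest value of $|f|$.
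Taking $T$ to be the locations of the $i$ largest values gives $f_i^2i/R\leq m_Y(T)$.
Thus $f_i^p/R=O(i^{-1}((i/R)^{\kappa p/2}+i^{-\kappa p/2}))$, and the sum over $i\leq R$ is bounded.
\qed
\end{proof}

Spread sets on a product can be studied one slice at a time.
If $f$ has spectrum in $Z\times\Z_{R_2}$ and $T_{y_2}:=\{y_1:(y_1,y_2)\in T\}$, then by definition,
\begin{equation}
\label{eq.slice}
\int_T|f|^2\leq\Ex_{y_2}\Big[m_Z(T_{y_2})\,\Ex_{y_1}|f(y_1,y_2)|^2\Big].
\end{equation}
Moreover, $\Ex_{y_1}|f|^2=\sum_z|f_z|^2$, where $f_z$ collects the frequencies with first coordinate $z$.

We will choose a subset of a product $Y_1\times\cdots\times Y_t$ of spread sets.
When $T$ has large slices, \eqref{eq.slice} costs a constant.
We recover this constant by giving each piece $f_z$ its own almost periods, so that the pieces cannot all concentrate on $T$.
This costs density, which creates a deficit when $T$ has small slices.
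We recover the deficit by making each digit depend on the earlier ones, which produces Fourier decay.

Several of the ingredients are borrowed.
Using Fourier decay on small sets is the Stein--Tomas argument~\cite{Tomas}.
Random trees with $\Lambda(p)$ digit sets were used by {\L}aba and Wang~\cite{LW} to prove restriction estimates for fractals.
Concatenation~\cite{Forney} and list recovery~\cite{GI} come from coding theory.

It helps to allow weights.
For $\omega\colon\Z_R\to\mathbb{C}$, put $\widehat\omega(y)=\Ex_x\omega(x)e(xy/R)$.
The matrix $(\widehat\omega(y-y'))_{y,y'}$ represents the form
\begin{equation*}
(g,g')\mapsto\Ex_x\,\omega(x)\Big(\sum_yg(y)e(xy/R)\Big)\overline{\Big(\sum_{y}g'(y)e(xy/R)\Big)}.
\end{equation*}
Let $\|\omega\|_T$ be the norm of this form on $\ell_2(T)\times\ell_2(T)$, so that $m_Y(T)=\|1_Y\|_T$.
For $\theta\in[0,1]$, let $\|\omega\|_{(\theta)}$ be its norm on $\ell_s\times\ell_s$, where $2/s=1+\theta$.
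This is nonincreasing in $\theta$.

\begin{lemma}
\label{lem.norms}
Let $0\leq\theta<\theta+\epsilon\leq1$, $L\geq1$ and $\omega\geq0$.
\begin{description}[(iii)]
\item[(i)] $\|\psi\|_T\leq|T|\,\|\widehat\psi\|_\infty$ and $\|\psi\|_T\leq|T|^\theta\|\psi\|_{(\theta)}$. If $|\psi|\leq\omega$, then $\|\psi\|_T\leq\|\omega\|_T$ and $\|\psi\|_{(\theta)}\leq\|\omega\|_{(\theta)}$.
\item[(ii)] If $\|\omega\|_T\leq L|T|^\theta$ for every $T$, then $\|\omega\|_{(\theta+\epsilon)}=O_\epsilon(L)$.
\item[(iii)] If $\|\psi\|_{(\theta)}\leq L$ and $\|\widehat\psi\|_\infty\leq\eta\leq1$, then $\|\psi\|_{(\theta+\epsilon)}\leq L\eta^\epsilon$.
\item[(iv)] If $\omega(x_1,x_2)=\omega'(x_1)\omega_{x_1}(x_2)$ with nonnegative factors, then $\|\omega\|_{(\theta)}\leq\|\omega'\|_{(\theta)}\max_{x_1}\|\omega_{x_1}\|_{(\theta)}$.
\end{description}
\end{lemma}

\begin{proof}
Part (i) follows from H\"older's inequality.
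For (ii), let $2/s=1+\theta+\epsilon$ and $\|g\|_{\ell_s}=1$.
The entries of $g$ whose ranks in size lie in $[2^i,2^{i+1})$ have $\ell_2$ norm at most $2^{-i(\theta+\epsilon)/2}$.
The square root of the quadratic form is a seminorm, so at $g$ it is at most $\sqrt L\sum_i2^{-i\epsilon/2}$.
Part (iii) is Riesz--Thorin interpolation, since $\|\psi\|_{(1)}=\|\widehat\psi\|_\infty$.
For (iv), let $G(x_1,y_2)$ be the transform of $g$ in its first variable.
Apply the bound for $\omega_{x_1}$, then Minkowski's inequality
\begin{equation*}
\Ex_{x_1}\omega'\Big(\sum_{y_2}|G|^s\Big)^{2/s}\leq\Big(\sum_{y_2}\big(\Ex_{x_1}\omega'|G|^2\big)^{s/2}\Big)^{2/s},
\end{equation*}
and then the bound for $\omega'$.
\qed
\end{proof}

We can also change the modulus at a bounded cost:

\begin{lemma}
\label{lem.move}
If $Y\subseteq\{0,\ldots,R-1\}$ is $(\beta,\kappa,K,L)$-spread in $\Z_R$ and $R\leq R'\leq8R$, then $Y$ is $(\beta,\kappa,O(K),O(L))$-spread in $\Z_{R'}$.
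\end{lemma}

\begin{proof}
For $0\leq y'<R'$, write $y'R/R'=y+\eta$ with $y$ an integer and $0\leq\eta<1$. Then
\begin{equation*}
\sum_xc_xe(xy'/R')=\sum_{m\geq0}\frac{(2\pi i\eta)^m}{m!}\sum_xc_x(x/R)^me(xy/R).
\end{equation*}
Each $y$ arises from at most $8$ values of $y'$.
If $T$ is the image of $T'\subseteq\Z_{R'}$, then the triangle inequality gives $m_Y(T')\leq8e^{4\pi}m_Y(T)$.
\qed
\end{proof}

\subsection{A Brief Introduction to Derandomization}

We use pessimistic estimators~\cite{Raghavan}.
Such an estimator is a nonnegative function of a partial assignment of random variables.
It does not increase on average when another variable is assigned, and it is at least $1$ at every bad outcome.
If it starts below $1$, then assigning the variables greedily avoids all bad outcomes.
Estimators for different requirements can be added.

Our main example is Hoeffding's inequality.
Consider $M^{O(1)}$ sums, each having $M^{O(1)}$ independent centered terms, where each term depends on one variable with at most $M$ values.
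If the terms of a sum are bounded by $b_1,b_2,\ldots$, we may require that sum to be
\begin{equation}
\label{eq.hoeffding}
O\Big(\big(\textstyle\sum_ib_i^2\log M\big)^{1/2}\Big).
\end{equation}
Exponential moments give an estimator for all of these requirements which starts below $1/M$ and is computable in time $M^{O(1)}$.
All of our numerical comparisons have slack, so polynomial precision suffices.

From now on, we fix a rational $\lambda\in(0,1/8)$, and \textit{all exponents of spread sets lie in $[4\lambda,1-4\lambda]$}.
The smallest sets are found by exhaustive search.

\begin{lemma}
\label{lem.seed}
For large $R$, one can find in time $2^{O(R)}$ a $(\beta,\lambda,K,K)$-spread set $Y\subseteq\Z_R$ with $|\widehat{1_Y}(y)|\leq\delta R^{-\lambda}$ for all $y\neq0$. Here $K$ depends only on $\lambda$.
\end{lemma}

\begin{proof}
We use Lemma~2.1 of~\cite{BIK}, which for characters gives the following.
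Let $q>2$ and $1\leq u\leq\log(eR)$, and let $Y$ be a uniformly random subset of $\Z_R$ of prescribed density $\delta$.
With probability at least $1-1/(4R)$, every $g$ satisfies
\begin{equation*}
\sum_{x\in Y}|\widehat g(x)|^2\leq C_q\Big(\frac{\log(eR)}{u}\|g\|_{q/(q-1)}^2+\delta e^u\|g\|_2^2\Big).
\end{equation*}
Take $|Y|=\lceil R^{1-\beta}\rceil$, $q=2/\lambda$ and $u=\lambda^2\log R$.
For $g$ supported on $T$, H\"older's inequality gives $m_Y(T)=O((|T|/R)^{1-\lambda}+\delta R^{\lambda^2})$, which suffices when $|T|\geq R^\lambda$.
The Fourier bound holds with high probability by Hoeffding's inequality for sampling without replacement, and it gives $m_Y(T)\leq2\delta$ when $|T|\leq R^\lambda$.
Thus $Y$ exists, and we find it by testing all pairs $(Y,T)$.
\qed
\end{proof}

\section{The Set Construction}

Fix $\kappa\in(0,\lambda]$ and $K\geq1$.
Choose positive rational constants
\begin{equation*}
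\alpha,\quad c,\quad v,\quad w,
\end{equation*}
each sufficiently small in terms of $\lambda$, $\kappa$ and its predecessors.
A large constant $C$ is chosen after all other constants.
None of them depends on $\beta$. Put
\begin{equation*}
\gamma=\lambda^2/2,\qquad\beta_1=\beta+\alpha,\qquad\beta'=\beta_1+v,\qquad a_1=\beta+\kappa\gamma/2.
\end{equation*}
Let $R\to\infty$ and $3\leq t\leq R^{1/C}$.
Choose $3t$ distinct odd primes
\begin{equation}
\label{eq.moduli}
P_j\in[R^{\lambda/2},2R^{\lambda/2}],\quad A_j\in[R^\alpha,2R^\alpha],\quad Q_j\in[R^{1-\lambda/2-\alpha},2R^{1-\lambda/2-\alpha}],
\end{equation}
and put $R_j=P_jA_jQ_j\in[R,8R]$ and $M=R_1\cdots R_t$.
Then $M\leq R^{2t}$ and $t\leq\log M\leq R^{2/C}$.
The \textit{digits} of $x\in\Z_M$ are $x_j=x\bmod R_j$.

We are given $(\beta,\kappa,K,L)$-spread sets $Y_j\subseteq\Z_{R_j}$ of densities $\delta_j$, with $L=R^{o(1)}$ and with $o(1)$ uniform in $j$.
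The definition immediately gives
\begin{align}
m_{Y_j}(T)&\leq R^{o(1)}\delta_j|T|^\beta&&\mbox{for every }T,\label{eq.all}\\
m_{Y_j}(T)&\leq(L+1)\delta_j|T|^\beta\leq R^{-\beta/2}&&\mbox{if }|T|\leq R^\gamma,\label{eq.thin}\\
m_{Y_j}(T)&\leq2K(|T|/R_j)^{a_1}&&\mbox{if }|T|\geq R^\gamma.\label{eq.thick}
\end{align}
The construction also uses two list sizes $D=t^{O(1)}$ and $D_0=O(1)$.
These are specified in Section~4, and their implied constants do not depend on $C$.

\subsection{How to Construct the Tree}

A \textit{prefix} is a tuple $\nu\in Y_1\times\cdots\times Y_{j-1}$.
For every prefix with $j\leq t$ and every $u\in\Z_{P_j}$, we will choose $h(\nu,u)\in\Z_{A_j}$.
Call $z$ \textit{allowed after $\nu$} if
\begin{equation*}
z\equiv h(\nu,z\bmod P_j)\pmod{A_j},
\end{equation*}
and let $\chi_\nu$ be $A_j$ times the indicator of this condition.
Put $\upsilon_j=1_{Y_j}/\delta_j$, and define weights on the next $k$ digits by
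\begin{equation*}
\omega_{\nu,0}=1,\qquad\omega_{\nu,k}(x,z)=\omega_{\nu,k-1}(x)\,\upsilon_{j+k-1}(z)\,\chi_{(\nu,x)}(z).
\end{equation*}
The support $X_{\nu,k}$ of $\omega_{\nu,k}$ satisfies $1_{X_{\nu,k}}=\Delta_k\omega_{\nu,k}$, where
\begin{equation*}
\Delta_k=\prod_{i=j}^{j+k-1}\frac{\delta_i}{A_i}=R^{-(\beta_1+o(1))k}.
\end{equation*}
For the empty prefix and $k=t$, we write $\omega$ and $X$.
A prefix is \textit{allowed} if each of its digits is allowed after the earlier ones.

\begin{lemma}
\label{lem.tree}
We can choose $h$ so that the following hold for all $\nu$ and $0\leq l<k\leq t-j+1$:
\begin{description}[(c)]
\item[(a)] The Fourier coefficients of $\omega_{\nu,k}-\omega_{\nu,l}\otimes\upsilon_{j+l}\otimes\cdots\otimes\upsilon_{j+k-1}$ have size at most $2R^{-\lambda l-\gamma}$. In particular, $|\Ex\omega_{\nu,k}-1|\leq2R^{-\gamma}$.
\item[(b)] If $k\geq2$, the Fourier coefficients of $\omega_{\nu,k-1}(x)(\chi_{(\nu,x)}(z)-1)$ have size at most $R^{-\lambda}$. Here $z$ is taken modulo $P_{j+k-1}A_{j+k-1}$.
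\item[(c)] Given a list of at most $D$ values for each digit, at most $R^w$ allowed prefixes of lengths $0,\ldots,t$ have all of their digits in the lists.
\end{description}
This takes time $\exp((\log M)^{O(1)})$, and time $M^{O(1)}$ if $t\leq\sqrt{\log R}$.
\end{lemma}

\begin{proof}
First, a residue class modulo $P_j$ contains at most a fraction $R^{-3\gamma}$ of $Y_j$.
Indeed, let $T$ be the subgroup of order $P_j$, and test the form defining $\|1_{Y_j}\|_T$ on a character of $T$.
This bounds the fraction by $m_{Y_j}(T)/(\delta_jP_j)$, which is at most $R^{o(1)}P_j^{\beta-1}$ by \eqref{eq.all}.

Choose the values of $h$ independently and uniformly, in order of increasing prefix length.
A Fourier coefficient of $\omega_{\nu,k}-\omega_{\nu,k-1}\otimes\upsilon_{j+k-1}$ is a sum of independent centered terms, one for each pair $(x,u)$.
Each term is at most $2R^\alpha$ times the mass which $\omega_{\nu,k-1}\otimes\upsilon_{j+k-1}$ gives to that pair.
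By induction, these masses sum to at most $2$.
Since $A_i/|Y_i|\leq R^{-3\lambda}$, each of them is at most $R^{-3\lambda(k-1)-3\gamma}$.
Thus \eqref{eq.hoeffding} bounds the coefficient by $R^{-\lambda(k-1)-\gamma}$.
Telescoping gives (a), and replacing $\upsilon_{j+k-1}$ by $1$ gives (b).
Each prefix length adds at most $1/M$ to the estimator.

If $t\leq\sqrt{\log R}$, then (c) is automatic, since $(t+1)D^t=R^{o(1)}$.
Otherwise, fix the lists, and explore the allowed prefixes with listed digits in breadth-first order.
At each prefix, we query at most $D$ values of $h$.
Call a query a \textit{hit} if it allows a listed digit.
A hit produces at most $D$ new prefixes, so the first $s$ hits occur among the first $2D^2s$ queries.
There are at most $(6D^3)^s$ ways to specify their positions and values, and each specification prescribes $s$ values of $h$.
There are at most $M^D$ choices of lists of size $D$.
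Take $s=\lceil6Dt/\alpha\rceil$.
The expected number of specifications which hold is then at most $M^D(6D^3R^{-\alpha})^s=o(1)$.
Its conditional expectation is computable in time $\exp((\log M)^{O(1)})$, and we add it to the estimator.
Every exploration now finds at most $1+Ds\leq R^w$ prefixes.
\qed
\end{proof}

Next, we bound these weights in the norms of Lemma~\ref{lem.norms}.
If $|T|\leq R^\gamma$, then (a) and \eqref{eq.thin} give $\|\omega_{\nu,1}\|_T\leq(L+3)|T|^\beta$.
Otherwise, $\omega_{\nu,1}\leq A_j\upsilon_j$ and \eqref{eq.thick} give $\|\omega_{\nu,1}\|_T\leq R^{o(1)}|T|^{\beta_1}\leq|T|^{\beta_1+v/12}$.
Hence $\|\omega_{\nu,1}\|_{(\beta_1+v/6)}=O(L)$ by Lemma~\ref{lem.norms}(ii), and Lemma~\ref{lem.norms}(iv) gives
\begin{equation}
\label{eq.L1}
\|\omega_{\nu,k}\|_{(\beta_1+v/3)}\leq L_1^k,\qquad 1\leq L_1=O(L).
\end{equation}
If the $Y_j$ come from Lemma~\ref{lem.seed}, then all Fourier coefficients of $\omega_{\nu,1}-1$ have size at most $3R^{-\gamma}$.
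In that case, Lemma~\ref{lem.norms}(iii) lets us take
\begin{equation}
\label{eq.L1seed}
L_1=1+O(R^{-\gamma v/6}),\qquad\mbox{so that }L_1^t\leq2.
\end{equation}

\subsection{How to Construct the Almost Periods}

Put $r=\lfloor w\log_2R\rfloor$.
For each position $j$ and each $z\in Y_j$, we will choose $\theta_{j,z,1},\ldots,\theta_{j,z,r}\in\Z_M$.
For $\xi\in\{-2,\ldots,2\}^{t\times r}$, define
\begin{equation*}
\mu_{j,z}(u)=\frac1r\sum_{i=1}^re(\theta_{j,z,i}u/M),\qquad
\phi_\xi(x)=e\Big(\frac xM\sum_{j,i}\xi_{j,i}\theta_{j,x_j,i}\Big),
\end{equation*}
and let $J(\xi)$ be the set of indices of the nonzero rows of $\xi$.
Fix a rational $\zeta>0$ with $\zeta^{2\lambda^2}\leq1/50$.

\begin{lemma}
\label{lem.periods}
There are constants $\ell=\ell(\lambda,w)$ and $c_0=c_0(\lambda)>0$ for which we can ensure the following in time $M^{O(1)}$:
\begin{description}[(b)]
\item[(a)] For any distinct $u_1,\ldots,u_\ell\in\Z_M$, at most $2\ell t$ pairs $(j,z)$ satisfy $|\mu_{j,z}(u_l)|\geq\zeta$ for every $l$.
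\item[(b)] For every $\xi\neq0$, we have $\|\widehat{\omega\phi_\xi}\|_\infty\leq R^{-c_0|J(\xi)|}$.
\end{description}
\end{lemma}

\begin{proof}
Choose the $\theta$'s independently and uniformly, in order of increasing $i$.
We give an estimator for each part.

For (a), fix the $u_l$ and $(j,z)$.
The vectors $V_i=(e(\theta_{j,z,i}u_l/M))_{l\leq\ell}$ satisfy $\Ex V_iV_i^*=I$.
Put $S_i=V_1+\cdots+V_i$, and call $i$ \textit{bad} if $|\langle V_i,S_{i-1}\rangle|>\zeta^2r\ell/8$.
By Chebyshev's inequality, this has conditional probability at most $1/W$, where $W=\zeta^4\ell/100$.
If at most $\zeta^2r/8$ indices are bad, then
\begin{equation*}
\|S_r\|^2\leq r\ell+2\sum_i|\langle V_i,S_{i-1}\rangle|\leq r\ell+\zeta^2r^2\ell/2<\zeta^2r^2\ell,
\end{equation*}
and so $(j,z)$ is not counted in (a).
Let $Z_{j,z}=W^{\#\mathrm{bad}-\zeta^2r/8}$.
Then $\Ex Z_{j,z}\leq2^rW^{-\zeta^2r/8}\leq R^{-4}$ when $\ell$ is a large constant.
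There are at most $R^2$ pairs $(j,z)$, so $\prod_{j,z}(1+R^2Z_{j,z})$ has mean at most $3$.
If (a) fails for these $u_l$, this product is at least $R^{4\ell t}\geq M^{2\ell}$.
We divide it by $M^{2\ell}$ and sum over the $u_l$.
At a partial assignment, we count only the bad indices seen so far, and multiply $Z_{j,z}$ by $2$ for each unassigned index.
This gives an estimator which starts at $o(1)$.

For (b), put $m=\lceil6/\lambda\rceil$, and choose $J'\subseteq J(\xi)$ of size $\lceil|J(\xi)|/2\rceil\leq2t/3$.
Let $\mathsf p(x)=\omega(x)/M$, and let $\mathsf p(z)$ be the total mass of those $x$ whose digits on $J'$ are $z$.
When $\mathsf p(z)>0$, put
\begin{equation*}
q_z(y)=\frac1{\mathsf p(z)}\Big|\sum_{x:\,x_{J'}=z}\mathsf p(x)\phi_\xi(x)e(xy/M)\Big|^2\leq\mathsf p(z).
\end{equation*}
By Cauchy--Schwarz,
\begin{equation}
\label{eq.moment}
|\widehat{\omega\phi_\xi}(y)|^{2m}\leq2^m\sum_{z^1,\ldots,z^m}q_{z^1}(y)\cdots q_{z^m}(y).
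\end{equation}
Call a tuple \textit{separated} if its $j$th digits are distinct for some $j\in J'$.
Given a prefix, the next digit has total mass at most $1+2R^{-\gamma}$ and atoms of mass at most $R^{-3\lambda}$.
Summing from the last digit to the first, the tuples which are not separated contribute at most $3(m^2R^{-3\lambda})^{|J'|}$ to the sum in \eqref{eq.moment}.

Let $\Psi_\xi$ be the contribution of the separated tuples, summed over all $y$.
Given such a tuple and its position $j$, choose $i$ with $\xi_{j,i}\neq0$.
Since $M$ is odd, the $m$ elements $\xi_{j,i}\theta_{j,z^l_j,i}$ are independent and uniform.
The $l$th of them affects only $q_{z^l}$, which it translates.
By Parseval's identity, the product therefore has mean at most $(\max_x\mathsf p(x))^m$. Hence
\begin{equation*}
\Ex\Psi_\xi\leq M\Big(\prod_{j\in J'}|Y_j|\cdot\prod_{j=1}^t\frac{A_j}{|Y_j|}\Big)^m\leq MR^{-\lambda tm}\leq R^{-4t}.
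\end{equation*}
There are at most $R^t$ choices of $\xi$, so $R^{2t}\sum_\xi\Psi_\xi$ has mean $o(1)$.
It is a linear combination of $M^{O(1)}$ characters in the $\theta$'s, so its conditional expectation is computable in time $M^{O(1)}$.
Using this estimator, we obtain $\Psi_\xi\leq R^{-2t}$ for every $\xi\neq0$.
Then \eqref{eq.moment} is at most $R^{-\lambda|J(\xi)|}$, which is (b) with $c_0=\lambda/(2m)$.
\qed
\end{proof}

We now favor those $x$ for which every $\mu_{j,x_j}(x)$ is large, using the Riesz product
\begin{equation*}
\omega^*(x)=\omega(x)\prod_{j,i}\big(1+c_{j,i}(x)\big),\qquad c_{j,i}(x)=\cos(2\pi\theta_{j,x_j,i}x/M).
\end{equation*}
Expand this in the functions $\omega\phi_\xi$.
The coefficients belonging to one position $j$ sum to $2^r$, and the constant coefficient is $1$.
Lemma~\ref{lem.periods}(b) gives $\Ex\omega^*=1+o(1)$.
Together with \eqref{eq.L1} and Lemma~\ref{lem.norms}(i) and (iii), it also gives
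\begin{equation}
\label{eq.star}
\|\omega^*\|_{(\beta'-v/2)}\leq L_1^t(1+2^rR^{-c_0v/6})^t\leq2L_1^t.
\end{equation}

Let $\omega^\flat$ be the restriction of $\omega^*$ to those $x$ with $\operatorname{Re}\mu_{j,x_j}(x)\geq1/5$ for all $j$.
We claim that $\Ex\omega^\flat=1+o(1)$.
The trigonometric polynomial $(1+\cos s)(1-\frac14\cos s)$ has degree $2$ and mean $7/8$, and its coefficients have absolute sum at most $3$.
For each $j$, the same expansion therefore gives
\begin{equation*}
\Ex\,\omega^*\prod_i(1-c_{j,i}/4)\leq(7/8)^r\Ex\omega+(1+3^rR^{-c_0})^t-1\leq3(7/8)^r.
\end{equation*}
If $\operatorname{Re}\mu_{j,x_j}(x)<1/5$, then the product is at least $\exp(-r/20-r/16)$, since $\log(1-s)\geq-s-s^2$ for $|s|\leq1/4$.
The discarded mass is thus at most $3t(0.98)^r=o(1)$, as claimed.

\subsection{How to Construct $\cB$}

Finally, we sample $\cB$ with the inclusion probabilities
\begin{equation}
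\label{eq.pi}
\pi(x):=M^{-\beta'}\omega^\flat(x)\leq R^{-(v-2w)t}1_X(x).
\end{equation}
For a prefix $\nu$, let $\cB_\nu$ and $\pi_\nu$ be the set and the function on the remaining digits which are obtained by fixing the initial digits to be $\nu$.

\begin{lemma}
\label{lem.sample}
In time $M^{O(1)}$, we can find $\cB$ in the support of $\pi$ such that:
\begin{description}[(b)]
\item[(a)] For every prefix $\nu$ of length $j-1<t$, the Fourier coefficients of $1_{\cB_\nu}-\pi_\nu$ have size at most $(R_j\cdots R_t)^{-\beta-3\lambda/2}$.
\item[(b)] Given a list of at most $D_0$ values for each digit, fewer than $L_0:=\lceil12D_0/v\rceil$ members of $\cB$ have at most $vt/8$ unlisted digits.
\end{description}
\end{lemma}

\begin{proof}
Include the points independently.
Each sum in (a) has at most $(R_j\cdots R_t)^{1-\beta}$ random terms, so (a) follows from \eqref{eq.hoeffding} and $1-\beta\geq4\lambda$.
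For given lists, there are at most $(2D_0)^t(8R)^{vt/8}\leq R^{vt/4}$ points with at most $vt/8$ unlisted digits.
By \eqref{eq.pi}, the expected number of violations of (b), each consisting of lists and $L_0$ points, is at most $M^{D_0}R^{-vtL_0/4}=o(1)$.
Its conditional expectation is computable in time $M^{O(1)}$.
\qed
\end{proof}

By construction,
\begin{equation}
\label{eq.period}
|\mu_{j,x_j}(x)|\geq1/5\qquad\mbox{for all }x\in\cB\mbox{ and all }j.
\end{equation}
Applying (a) to the empty prefix shows that $\cB$ has density $(1+o(1))M^{-\beta'}$.
With \eqref{eq.star} and Lemma~\ref{lem.norms}(i), it also shows that
\begin{equation}
\label{eq.tiny}
m_\cB(T)\leq3L_1^tM^{-\beta'}|T|^{\beta'-v/2}\qquad\mbox{whenever }|T|\leq R^{\lambda t}.
\end{equation}

\section{The Main Result}

The point of the following theorem is that $K'$ does not depend on the number of digits.

\begin{theorem}[The concatenation machine]
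\label{thm.machine}
Fix $\kappa\in(0,\lambda]$ and $K\geq1$.
There are positive constants $\alpha,\epsilon,\kappa',K',C$, independent of $\beta$ and with $\epsilon$ as small as desired, for which the following holds.
Let $\beta$ and $\beta+\epsilon$ be rational numbers in $[4\lambda,1-4\lambda]$, let $R$ be large, and let $3\leq t\leq R^{1/C}$.
With moduli as in \eqref{eq.moduli}, suppose each $Y_j\subseteq\Z_{R_j}$ is $(\beta,\kappa,K,L)$-spread, where $L=R^{o(1)}$.
Then there is a set
\begin{equation*}
\cB\subseteq Y_1\times\cdots\times Y_t\subseteq\Z_M
\end{equation*}
which is $(\beta+\epsilon,\kappa',K',(CL)^t)$-spread. Moreover:
\begin{description}[(b)]
\item[(a)] It can be found deterministically in time $\exp((\log M)^C)$, and in time $M^C$ if $t\leq\sqrt{\log R}$.
\item[(b)] If the $Y_j$ come from Lemma~\ref{lem.seed}, then its loss is $O(1)$.
\end{description}
\end{theorem}

We take $\cB$ from Section~3 and $\epsilon=\alpha+v$.
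Small sets $T$ are already covered by \eqref{eq.tiny}.
For the others, we will bound the best constant by half of itself plus an error.
Let $m(\tau)$ be the maximum of $m_\cB(T)$ over all $T$ of density at most $\tau$, and put
\begin{equation*}
a=\beta'+\lambda v/8,\qquad\tau_0=R^{\lambda t}/M,\qquad\cK_q=\sup_{\tau\geq\tau_0}m(\tau)\tau^{-q}<\infty.
\end{equation*}
Since $L_1=R^{o(1)}$, \eqref{eq.tiny} gives $m(\tau_0)\leq\tau_0^a$. Consequently,
\begin{equation}
\label{eq.boot}
m(\tau)\leq\cK_q\tau^q+\tau_0^a\qquad\mbox{for all }\tau>0\mbox{ and }q\in[\beta,a].
\end{equation}

A \textit{$j$-line} is a set obtained by varying only the $j$th coordinate of a point $y$.
Given $T$, call it \textit{thick} if it contains more than $R^\gamma$ points of $T$, and \textit{thin} otherwise.
Let $T_j$ be the part of $T$ on thick $j$-lines.
The almost periods handle $T_j$, and the tree handles $T\setminus T_j$.

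\begin{lemma}[thick lines]
\label{lem.thick}
There is a constant $C_0$, independent of $C$, $D$ and $D_0$, with the following property.
Let $q\in[\beta,a]$, $0<\eta\leq1/2$ and $\tau_0\leq\tau\leq\eta^{C_0}$, and let $T$ have density at most $\tau$.
Let $F_1,\ldots,F_t$ have spectrum in $\cB$, and let $F_{j,z}$ be the part of $F_j$ whose frequencies have $j$th digit $z$.
If $\sum_j\|F_j\|_2^2\leq1$ and every $\|F_{j,z}\|_2^2\leq\eta^{C_0}/t$, then
\begin{equation*}
\sum_j\int_{T_j}|F_j|^2\leq(\eta\cK_q+\eta^{-C_0})\tau^q.
\end{equation*}
\end{lemma}

\begin{lemma}[thin lines]
\label{lem.thin}
Let $T$ have density at most $\tau$, where $\tau\geq\tau_0$.
Suppose the frequencies of $f$ lie in $\cB$ and share their first $j-1$ digits. Then
\begin{equation*}
\int_{T\setminus T_j}|f|^2\leq(R^{-v/2}\cK_a+\log^3M)\tau^a\|f\|_2^2.
\end{equation*}
\end{lemma}

We prove both lemmas in Section~5.

\begin{proof}[Proof of Theorem~\ref{thm.machine}]
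Let $f=\sum_{x\in\cB}c_xe(xy/M)$ have $\|f\|_2=1$, and let $T$ have density at most $\tau$, where $\tau\geq\tau_0$.
The \textit{weight} of a digit $z$ at position $j$ is $\sum_{x_j=z}|c_x|^2$.
We first prove a weak bound, and then improve it to a constant.

Put $\eta=1/(4t+4)$ and $D=\lceil t\eta^{-C_0}\rceil$.
At each position, list the digits of weight greater than $1/D$.
Write $f=f_0+f_1+\cdots+f_t$, where $f_j$ collects the frequencies whose first unlisted digit is the $j$th, and $f_0$ collects those with no unlisted digit.
By Lemma~\ref{lem.tree}(c), $f_0$ has at most $R^w$ terms, so $|f_0|^2\leq R^w$.
For the same reason, each $f_j$ is a sum of at most $R^w$ orthogonal functions to which Lemma~\ref{lem.thin} applies.
If $\tau\leq\eta^{C_0}$, then Lemma~\ref{lem.thick} applies with $F_j=f_j$, and Cauchy--Schwarz gives
\begin{equation*}
\int_T|f|^2\leq(t+1)\Big(R^w+\eta\cK_a+\eta^{-C_0}+R^w(R^{-v/2}\cK_a+\log^3M)\Big)\tau^a\leq\frac{\cK_a+R^{2w}}2\,\tau^a.
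\end{equation*}
If $\tau>\eta^{C_0}$, the last bound is trivial.
Taking the supremum gives $\cK_a\leq R^{2w}$.

Now put $\kappa'=\lambda v/16$ and $q=\beta'+\kappa'$.
The weak bound gives $m(\tau)\leq\tau^q$ for $\tau_0\leq\tau\leq R^{-1/4}$, so suppose $\tau>R^{-1/4}$.
This time, put $\eta=v^2/256$ and $D_0=\lceil\eta^{-C_0}\rceil$, and list the digits of weight greater than $1/D_0$.
Let $n(x)$ count the unlisted digits of $x$.
Write $f=f_0+f'$, where $f_0$ collects the frequencies with $n(x)\leq vt/8$.
Then $|f_0|^2\leq L_0$ by Lemma~\ref{lem.sample}(b). Define
\begin{equation*}
F_j(y)=\sum_{\substack{n(x)>vt/8\\x_j~\mathrm{unlisted}}}\frac{v\sqrt t}{8n(x)}\,c_xe(xy/M).
\end{equation*}
These coefficients have size at most $|c_x|/\sqrt t$, so the $F_j$ satisfy the hypotheses of Lemma~\ref{lem.thick}.
Also, $\sum_jF_j=(v\sqrt t/8)f'$, and hence $|f'|^2\leq(64/v^2)\sum_j|F_j|^2$.
By \eqref{eq.slice} and \eqref{eq.thin},
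\begin{equation*}
\sum_j\int_{T\setminus T_j}|F_j|^2\leq R^{-\beta/2}\leq\tau^q.
\end{equation*}
For $\tau\leq\eta^{C_0}$, we conclude that
\begin{equation*}
\int_T|f|^2\leq2L_0\tau+\frac{128}{v^2}(\eta\cK_q+\eta^{-C_0}+1)\tau^q\leq\big(\cK_q/2+O(1)\big)\tau^q.
\end{equation*}
For $\tau>\eta^{C_0}$, the last bound is again trivial.
Thus $\cK_q=O(1)$.
Together with \eqref{eq.tiny}, this shows that $\cB$ is spread with loss $O(L_1^t)$.
Part (a) follows from Lemmas~\ref{lem.tree}--\ref{lem.sample}, and part (b) from \eqref{eq.L1seed}.
\qed
\end{proof}

Running the machine a bounded number of times will reach the desired size in polynomial time, but with unbounded loss.
The last ingredient removes this loss by putting a much smaller set in front.
It is also proved in Section~5.

\begin{lemma}[gluing]
\label{lem.glue}
Let $\epsilon>0$ be sufficiently small in terms of $\lambda$ and $\kappa$.
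Let $R_1,R_2$ be coprime, with $R_1=R_2^{o(1)}$ and $\log R_2=R_1^{o(1)}$. Suppose that
\begin{description}[(iii)]
\item[(i)] $Y_1\subseteq\Z_{R_1}$ is $(\beta,\kappa,O(1),O(1))$-spread,
\item[(ii)] $Y_2\subseteq\Z_{R_2}$ is $(\beta+\epsilon,\kappa,O(1),R_1^{o(1)})$-spread, and
\item[(iii)] $R_2$ has a divisor $R_3=R_1^{\lambda+o(1)}$, coprime to $R_2/R_3$, such that $Y_2\bmod R_3$ has density at most $R_3^{-\lambda}$.
\end{description}
Then we can find a $(\beta+\epsilon,\epsilon/2,O(1),O(1))$-spread subset of $\Z_{R_1R_2}$ in time $(R_1R_2)^{O(1)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm.fourier}]
We may assume $N$ is large.
Choose $\lambda$ with $[b/2,b]\subseteq[4\lambda,1-4\lambda]$, and put $n=\lfloor\log N\rfloor$.
When $R=n$, Lemma~\ref{lem.seed} supplies digit sets for the machine in time $N^{O(1)}$. Call them \textit{seeds}.
Fix the constants of Theorem~\ref{thm.machine} for seeds, with $\epsilon\leq b/8$.
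Let $t=\lfloor n^\sigma\rfloor$, where $\sigma\in(0,1/10)$ is a rational constant so small that the machine accepts $t^8$ seeds and processes them in time $N^{O(1)}$.

A \textit{level-$1$ set} is the output for $t^7$ seeds.
A \textit{level-$(s+1)$ set} is the output for $t$ copies of a level-$s$ set, moved to the required moduli by Lemma~\ref{lem.move}.
Put $m_s=t^{s+6}\log n$.
For bounded $s$, induction shows that a level-$s$ set has modulus $\exp((1+o(1))m_s)$ and loss $\exp(O(t^{s-1}))$.
In particular, the machine applies to it, with the faster running time, for any number of digits between $3$ and $2t^3$.
Choose $S\geq2$ with $t^2\leq n/m_{S-1}<t^3$, and note that $S\leq1/\sigma$.

Let $Z_1$ be the output for $t^8$ seeds. Its loss is bounded.
For $1<s<S$, let $Z_s$ be the output for $t^2$ copies of a level-$(s-1)$ set.
We glue $Z_2,Z_3,\ldots$ to $Z_1$ in turn.
Before each gluing, we use Lemma~\ref{lem.move} to move the current set to a prime modulus $R_1$ which is at most twice as large.
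Just before gluing $Z_s$, we have
\begin{equation*}
\log R_1=(1+o(1))\,t\,m_{s-1}.
\end{equation*}
For the last set $Z_S$, use as many copies of a level-$(S-1)$ set as keep the total modulus at most $N$.
This number lies between $t^2/2$ and $2t^3$.
Then replace $Z_S$ by $Z_S\times\{0\}$, where the new factor has order $2^k=\exp(O(m_{S-1}))$, chosen to put the total modulus in $(N/2,N]$.
By \eqref{eq.slice} and concavity, this multiplies the loss by at most $2^k$ and preserves the other parameters.

We check the hypotheses of Lemma~\ref{lem.glue}.
The modulus $R_2$ of $Z_s$ satisfies $t^2m_{s-1}/3\leq\log R_2\leq n+1$.
Its prime factors are $R_1^{o(1)}$, so it is coprime to $R_1$.
The logarithm of the loss of $Z_s$ is $O(t^{s+1}+m_{s-1})=o(\log R_1)$.
For (iii), take $R_3$ to be the product of the moduli of the first $\lfloor\lambda t\rfloor$ digits.

It remains to arrange the exponents.
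The increments in Theorem~\ref{thm.machine} do not depend on $\beta$, and after the first, we may take each to be at most $b\sigma/8$.
By choosing the exponent of its seeds, we can therefore give $Z_s$ any rational exponent in $[3b/4,b]$, with a value of $\kappa$ independent of that exponent.
The increments in Lemma~\ref{lem.glue} can then be fixed in advance, with sum at most $b/8$.
This determines the final value of $\kappa$.
Choose $\epsilon'\in[\lambda\kappa/8,\lambda\kappa/4]$ so that $b-\epsilon'$ is rational, and choose the exponent of $Z_1$ so that the final exponent is $b-\epsilon'$.
We obtain a $(b-\epsilon',\kappa,O(1),O(1))$-spread set $Z\subseteq\Z_R$ with $N/2<R\leq N$. Let $\delta$ be its density.

Finally, keep each point of $Z$ with probability $\pi=\Theta(R^{-b}/\delta)=R^{-\epsilon'+o(1)}$.
This is the only step which uses the given approximation to $N^{1-b}$.
By \eqref{eq.hoeffding}, we find $Y\subseteq Z$ such that the Fourier coefficients of $1_Y-\pi1_Z$ have size at most $R^{-b-\lambda}$.
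Thus $Y$ has density $\Theta(R^{-b})$.
If $|T|\leq R^\lambda$, then $m_Y(T)\leq\pi m_Z(T)+R^{-b}$.
Otherwise, we use $m_Y(T)\leq m_Z(T)$ and $\delta\leq R^{-b}|T|^{\kappa/2}$.
Hence $Y$ is $(b,\kappa/2,O(1),O(1))$-spread, and Lemma~\ref{lem.move} moves it to $\Z_N$.
\qed
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lambda}]
Put $R=3N$ and $b=1-2/p$.
Theorem~\ref{thm.fourier} and Lemma~\ref{lem.lp} give $Y\subseteq\Z_R$ of size $\Theta(N^{2/p})$ whose $\Lambda(p)$ constant in $\Z_R$ is some $K=O(1)$.
Find a prime $P>R$ which divides no difference of distinct members of $\cA$. There is one whose size is polynomial in the input length.
For $u\in\Z_P$, write
\begin{equation*}
R\{ux/P\}=\varphi(x)+\eta_x,\qquad\varphi(x)\in\Z,\quad0\leq\eta_x<1,
\end{equation*}
where braces denote the fractional part.
Two given members of $\cA$ have the same image under $\varphi$ for at most $3P/R$ values of $u$.
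We can therefore find $u$ with at most $N/2$ colliding pairs, so that $|\varphi(\cA)|\geq N/2$.
Some translate of $Y$ contains at least $|Y|/6$ points of $\varphi(\cA)$.
Let $\cB'$ consist of one preimage of each.

If $f(y)=\sum_{x\in\cB'}c_xe(xy)$ and $0\leq k<R$, then
\begin{equation*}
f(y+ku/P)=\sum_{m\geq0}\frac{(2\pi ik/R)^m}{m!}\sum_{x\in\cB'}c_xe(xy)\eta_x^m\,e(k\varphi(x)/R).
\end{equation*}
For each $y$, the $L^p$ norm in $k$ is at most $e^{2\pi}K(\sum|c_x|^2)^{1/2}$.
Averaging $p$th powers over $y\in[0,1]$ shows that $\cB'$ has $\Lambda(p)$ constant at most $e^{2\pi}K$.
For large $N$, we repeat this $O(1)$ times on the unused members of $\cA$, take the union, and discard any surplus.
Bounded $N$ is trivial.
\qed
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (i), apply Theorem~\ref{thm.lambda} to each interval $[2^k,2^{k+1})$.
The union is $\Lambda(p)$ by the Littlewood--Paley inequality, and it is too dense to be $\Lambda(q)$ for $q>p$.
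For (ii), apply it to $\{1,\ldots,(P-1)/2\}$, where sums do not wrap around modulo $P$.
If $f(y)=\sum_{x\in S}e(xy)$, then the energy of $S$ is $\|f\|_4^4\leq|S|^{4-p}\|f\|_p^p=O(|S|^{4-p/2})$.
The whole set $\cB$ has energy at least $|\cB|^4/P=\Omega(|\cB|^{4-p/2})$ by Cauchy--Schwarz.
\qed
\end{proof}

\section{Proofs of Technical Lemmas}

It remains to prove Lemmas~\ref{lem.thick}, \ref{lem.thin} and~\ref{lem.glue}.

\subsection{Proof of Lemma~\ref{lem.thick}}

Put $p_{j,z}=\|F_{j,z}\|_2^2$, so that $\sum p_{j,z}\leq1$.
Let $\rho_j(y)$ be the density of $T$ on the $j$-line through $y$.
For any $\rho_0\in(0,1)$, we have $\rho_j^{a_1}\leq\min(\rho_j,\rho_0)^{a_1}+\rho_j/\rho_0$.
Since $|F_{j,z}|$ is constant on $j$-lines, \eqref{eq.slice} and \eqref{eq.thick} give
\begin{equation}
\label{eq.split}
\sum_j\int_{T_j}|F_j|^2\leq2K\sum_{j,z}\int|F_{j,z}|^2\min(\rho_j,\rho_0)^{a_1}+\frac{2K}{\rho_0}\sum_{j,z}\int_T|F_{j,z}|^2.
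\end{equation}
The set $\{\rho_j^{a_1}>s\}$ has density at most $\tau s^{-1/a_1}$.
By \eqref{eq.boot} and $a_1-q\geq\alpha$, the first sum on the right is at most
\begin{equation}
\label{eq.first}
\int_0^{\rho_0^{a_1}}\big(\cK_q\tau^qs^{-q/a_1}+\tau_0^a\big)\,ds\leq(\cK_q\rho_0^\alpha/\alpha+1)\tau^q.
\end{equation}

For the second sum, fix a positive integer $d$.
Let $\Theta_{j,z}$ be a sum of $d$ independent uniform choices from the list $\theta_{j,z,1},\ldots,\theta_{j,z,r}$.
Obtain $G_{j,z}$ from $F_{j,z}$ by dividing the coefficient at each $x$ by $\mu_{j,z}(x)^d$.
Then $F_{j,z}(y)=\Ex G_{j,z}(y+\Theta_{j,z})$, and $\|G_{j,z}\|_2^2\leq25^dp_{j,z}$ by \eqref{eq.period}.
Jensen's inequality gives
\begin{equation*}
\int_T|F_{j,z}|^2\leq\int|G_{j,z}|^2H_{j,z},\qquad H_{j,z}(y):=\Ex1_T(y-\Theta_{j,z}).
\end{equation*}
Write $\|H_{j,z}\|_2^2=b_{j,z}\tau$, so that $b_{j,z}\leq1$.
For $0<s\leq1$, the set $\{H_{j,z}>s\}$ has density at most $\tau\min(1/s,b_{j,z}/s^2)\leq\tau b_{j,z}^\lambda s^{-1-\lambda}$.
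Apply \eqref{eq.boot} and integrate over $s$, noting that $q(1+\lambda)\leq1-2\lambda$ and $q\geq\lambda$.
Summing and using concavity then gives
\begin{equation}
\label{eq.second}
\sum_{j,z}\int_T|F_{j,z}|^2\leq25^d\bigg(\frac{\cK_q}{\lambda}\Big(\sum_{j,z}p_{j,z}b_{j,z}\Big)^{\lambda^2}+1\bigg)\tau^q.
\end{equation}

To bound the remaining sum, put $n_0=\lceil2\ell\zeta^{-2d}\rceil$, and assume for now that
\begin{equation}
\label{eq.assume}
\eta^{C_0}\leq\zeta^{2d}/(4\ell n_0^\ell).
\end{equation}
Say that $(j,z)$ \textit{retains} $u\in\Z_M$ if $|\mu_{j,z}(u)|\geq\zeta$.
Call $u$ \textit{exceptional} if the weights $p_{j,z}$ of the pairs which retain it sum to more than $\zeta^{2d}$.
We claim that there are fewer than $n_0$ exceptional frequencies.
Otherwise, select $n_0$ of them.
By Lemma~\ref{lem.periods}(a), at most $2\ell tn_0^\ell$ pairs retain $\ell$ or more of these.
By \eqref{eq.assume}, such pairs have total weight at most $\zeta^{2d}/2$.
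Counting weighted incidences gives $n_0\zeta^{2d}<\ell+n_0\zeta^{2d}/2$, contrary to the choice of $n_0$.

Parseval's identity and $|\widehat{1_T}|\leq\tau\leq\eta^{C_0}$ now give
\begin{equation*}
\tau\sum_{j,z}p_{j,z}b_{j,z}=\sum_u|\widehat{1_T}(u)|^2\sum_{j,z}p_{j,z}|\mu_{j,z}(u)|^{2d}\leq2\zeta^{2d}\tau+n_0\tau^2\leq3\zeta^{2d}\tau.
\end{equation*}
By our choice of $\zeta$, \eqref{eq.second} is therefore at most $(3\cdot2^{-d}\cK_q/\lambda+25^d)\tau^q$.

Finally, choose $\rho_0=\eta^{O(1)}$ with $2K\rho_0^\alpha/\alpha\leq\eta/2$.
Then choose $d=O(\log(1/\eta))$ with $6K2^{-d}/(\lambda\rho_0)\leq\eta/2$.
A sufficiently large constant $C_0$ ensures both \eqref{eq.assume} and $2K(1+25^d/\rho_0)\leq\eta^{-C_0}$.
Substituting \eqref{eq.first} and \eqref{eq.second} into \eqref{eq.split} proves the lemma.

\subsection{Proof of Lemma~\ref{lem.thin}}

Assume $\|f\|_2=1$, and let $\nu$ be the common prefix.
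Then $|f|$ does not depend on the first $j-1$ coordinates.
Fix those coordinates, and let $S$ be the resulting slice of $T\setminus T_j$, with density $\varrho$.
We will show that
\begin{equation}
\label{eq.goal}
\int_S|f|^2\leq(R^{-v/2}\cK_a+2)\varrho^a+O(\log^2M)\tau_0^a.
\end{equation}
The lemma follows by averaging over the slices and using concavity.

A \textit{$k$-box} is obtained by varying the coordinates $j,\ldots,j+k-1$ of a point.
It has $N_k=R_j\cdots R_{j+k-1}$ points, and
\begin{equation}
\label{eq.deficit}
\Delta_kN_k^a=R^{((1+\lambda/8)v+o(1))k}\leq R^{2vk}.
\end{equation}
For $y\in S$, consider the least $k$ such that the $k$-box through $y$ contains more than $R^{ck}$ points of $S$.
Let $S_k$ be the set of points with this value of $k$, and let $S_\infty$ be the set of points for which no such $k$ exists.

Consider a $k$-box which meets $S_k$ in a nonempty set $U$.
Put $s=|U|$ and $\bar s=\max(s,R^{ck})$.
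The box contains at least $\bar s$ points of $S$.
For $l<k$, every $l$-box contains at most $R^{cl}$ points of $U$.
We claim that
\begin{equation}
\label{eq.box}
m_{X_{\nu,k}}(U)\leq R^{-v}(\bar s/N_k)^a.
\end{equation}
Let $l\geq0$ be the least integer with $s\leq R^{\lambda l+\gamma}$. There are two cases.

\medskip\noindent\textit{Case 1: $l<k$.}
By Lemma~\ref{lem.tree}(a) and Lemma~\ref{lem.norms}(i),
\begin{equation*}
\|\omega_{\nu,k}\|_U\leq\|\omega_{\nu,l}\otimes\upsilon_{j+l}\otimes\cdots\otimes\upsilon_{j+k-1}\|_U+2.
\end{equation*}
Take a unit vector supported on $U$, and transform it in its first $l$ coordinates.
For each value of the corresponding $l$ digits, the result has at most $s$ nonzero entries and squared $\ell_2$ norm at most $R^{cl}$.
Also, $\|\upsilon_i\|_{(\beta+v)}\leq R^{o(1)}$ by \eqref{eq.all} and Lemma~\ref{lem.norms}(ii).
Using Lemma~\ref{lem.norms}(iv) on the remaining digits, we obtain $\|\omega_{\nu,k}\|_U\leq R^{o(1)k}R^{cl}s^{\beta+v}$.
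Minimality of $l$ gives $s\geq R^{\gamma l}$, so $R^{cl}\leq s^{c/\gamma}$.
Since $c/\gamma+v\leq\alpha/2$ and $a\geq\beta+\alpha$, \eqref{eq.deficit} yields
\begin{equation*}
m_{X_{\nu,k}}(U)(N_k/\bar s)^a\leq R^{3vk}\bar s^{-\alpha/2}\leq R^{(3v-c\alpha/2)k}\leq R^{-v}.
\end{equation*}

\medskip\noindent\textit{Case 2: $l\geq k$.}
Now $R^{\lambda(k-1)+\gamma}<s\leq8R^{1+c(k-1)}$, which forces $k\leq5/\lambda$.
Also $k\geq2$, since $S$ has at most $R^\gamma$ points on each $j$-line.
Put $E=R^{5c/\lambda}$ and $i=j+k-1$.
Each $(k-1)$-box meets $U$ in a set $U'$ of at most $E$ points, and so $\|\omega_{\nu,k-1}\|_{U'}\leq2E$.
Let $V$ be the projection of $U$ to the $i$th coordinate, and let $\rho$ be its density.
Then $R^\gamma\leq s/E\leq|V|\leq\bar s$.
Applying \eqref{eq.slice} to the first $k-1$ coordinates and then using \eqref{eq.thick} gives
\begin{equation*}
m_{X_{\nu,k}}(U)\leq2E\Delta_{k-1}\cdot2K\rho^{a_1}.
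\end{equation*}

This gains little when $\rho$ is close to $1$, so we need a second bound.
Reduce the last digit modulo $P_iA_i$.
The image of $X_{\nu,k}$ lies in the set $X'$ with indicator $\Delta_{k-1}A_i^{-1}\omega_{\nu,k-1}(x)\chi_{(\nu,x)}(z)$.
Fixing the spatial coordinate in $\Z_{Q_i}$ cuts out a slice $U''$ of $U$ with at most $EP_iA_i\leq R^\lambda$ points.
The matrix of $\omega_{\nu,k-1}\otimes1$ is block diagonal, so its norm on $U''$ is at most $2E$.
By Lemma~\ref{lem.tree}(b), $m_{X'}(U'')\leq\Delta_{k-1}A_i^{-1}(2E+1)$.
By \eqref{eq.slice}, this bounds $m_{X_{\nu,k}}(U)$ as well.

Combining the two bounds with \eqref{eq.deficit}, we have
\begin{equation*}
m_{X_{\nu,k}}(U)(N_k/\bar s)^a\leq4KER^{10v/\lambda}\min(\rho^{a_1-a},R^{-\alpha}\rho^{-a}).
\end{equation*}
The minimum is at most $R^{-\alpha^2/2}$: use its first term if $\rho\leq R^{-\alpha/2}$ and its second term otherwise.
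Since $c$ and $v$ are small in terms of $\alpha$, this proves \eqref{eq.box}.

\medskip
Now group the boxes according to $k$ and the dyadic interval $[\sigma,2\sigma)$ containing $\bar s$.
The boxes in one group have total density at most $\varrho N_k/\sigma$.
By \eqref{eq.slice}, \eqref{eq.box} and \eqref{eq.boot}, the part of $S_k$ in these boxes contributes at most $2R^{-v}\cK_a\varrho^a+\tau_0^a$.
There are $O(\log^2M)$ groups, so their total is consistent with \eqref{eq.goal}.

It remains to treat $S_\infty$, which we may assume is nonempty.
Put $k=t-j+1$ and $s=|S_\infty|\leq R^{ck}$.
By Lemma~\ref{lem.sample}(a) and \eqref{eq.pi},
\begin{equation*}
m_{\cB_\nu}(S_\infty)\leq R^{-(v-2w)t}\Delta_k\|\omega_{\nu,k}\|_{S_\infty}+sN_k^{-\beta-3\lambda/2}.
\end{equation*}
The last term is at most $N_k^{-a}\leq\varrho^a$.
If $k\leq(1-\lambda/2)t$, then \eqref{eq.L1} and \eqref{eq.deficit} bound the first term by
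\begin{equation*}
R^{-(v-2w)t+((1+\lambda/8)v+o(1))k}(s/N_k)^a\leq\varrho^a.
\end{equation*}
If $k>(1-\lambda/2)t$, then the first term is at most
\begin{equation*}
2\Delta_ks\leq R^{-(\beta-c)(1-\lambda/2)t}\leq\tau_0^a,
\end{equation*}
because $\tau_0=R^{-(1-\lambda+o(1))t}$ and $\beta\lambda/2>c+2\alpha$.
This proves \eqref{eq.goal}.

\subsection{Proof of Lemma~\ref{lem.glue}}

The notation in this proof is independent of Section~3.
Let $\delta_1,\delta_2$ be the densities of $Y_1,Y_2$.
Since $|Y_1|\geq R_1^{4\lambda-o(1)}$, we can use \eqref{eq.hoeffding} to find $h\colon Y_1\to\Z_{R_2}$ with
\begin{equation*}
\Big|\sum_{z\in Y_1}e(zy_1/R_1+h(z)y_2/R_2)\Big|\leq|Y_1|R_1^{-3\lambda/2}\qquad\mbox{whenever }y_2\neq0.
\end{equation*}
Put $Y=\{(z,x+h(z)):z\in Y_1,~x\in Y_2\}$.
Its density is $\delta=\delta_1\delta_2=(R_1R_2)^{-\beta-\epsilon+o(1)}$.

More generally, let $Z$ be a set of density $\delta_Z$ modulo a divisor of $R_2$, and define $Y(Z)$ by the same formula with $Z$ in place of $Y_2$.
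The Fourier coefficients of $1_{Y(Z)}-\delta_Z1_{Y_1}\otimes1$ have size at most $\delta_1\delta_ZR_1^{-3\lambda/2}$. Therefore,
\begin{equation}
\label{eq.translate}
m_{Y(Z)}(U)\leq\delta_Z\Big(\max_{y_2}m_{Y_1}(U_{y_2})+\delta_1\Big)\qquad\mbox{whenever }|U|\leq R_1^{3\lambda/2}.
\end{equation}

Put $c'=\lambda^2/4$ and $c=\kappa c'/8$, and assume $\epsilon\leq c\kappa/8$.
Put $a=\beta+2\epsilon$, $\theta=\beta+\epsilon/2$ and $a_1=\beta+c\kappa/2>a$.
As in \eqref{eq.thin} and \eqref{eq.thick}, hypothesis (i) gives
\begin{equation*}
m_{Y_1}(U)=\begin{cases}O(\delta_1|U|^\beta)&\mbox{if }|U|\leq R_1^\lambda,\\O((|U|/R_1)^{a_1})&\mbox{if }|U|\geq R_1^c.\end{cases}
\end{equation*}
For $T$ of density $\tau$, it suffices to prove that
\begin{equation}
\label{eq.gluegoal}
m_Y(T)=O(\tau^a+\delta|T|^\theta).
\end{equation}
If $|T|\leq R_1^\lambda$, this follows from \eqref{eq.translate} with $Z=Y_2$. So assume $|T|>R_1^\lambda$.

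For each power of two $\sigma$, let $T^\sigma$ be the union of the slices $T_{y_2}$ whose sizes lie in $[\sigma,2\sigma)$.
Its projection to $\Z_{R_2}$ has at most $|T|/\sigma$ points and density at most $\tau R_1/\sigma$.
By \eqref{eq.slice}, $m_Y(T^\sigma)$ is at most the largest value of $m_{Y_1}$ on these slices times the value of $m_{Y_2}$ on this projection.
Hence the terms with $\sigma\geq R_1^c$ contribute
\begin{equation*}
\sum_{\sigma\leq R_1}O\big((\sigma/R_1)^{a_1}\big)\Big((\tau R_1/\sigma)^a+R_1^{o(1)}\delta_2(|T|/\sigma)^\theta\Big)=O\big(\tau^a+R_1^{-\theta+o(1)}\delta_2|T|^\theta\big).
\end{equation*}
This is acceptable, since $\theta>\beta$.

Let $T'$ be the rest of $T$. Its slices have fewer than $2R_1^c$ points.
If $\tau\leq R_1^{-1-c'}$, then the same argument gives
\begin{equation*}
m_Y(T')\leq R_1^{o(1)}\Big(\delta_1R_1^c(\tau R_1)^{\beta+\epsilon+\kappa}+\delta|T|^\beta\Big).
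\end{equation*}
The first term is at most $\tau^aR_1^{c+2\epsilon-c'(\kappa-\epsilon)+o(1)}\leq\tau^a$.
The second is at most $\delta|T|^\theta$, since $|T|>R_1^\lambda$.

If instead $\tau>R_1^{-1-c'}$, take $Z=Y_2\bmod R_3$.
Fixing the spatial coordinate in $\Z_{R_2/R_3}$ cuts $T'$ into slices with at most $2R_1^cR_3\leq R_1^{3\lambda/2}$ points.
By \eqref{eq.slice}, \eqref{eq.translate} and hypothesis (iii),
\begin{equation*}
m_Y(T')\leq3\delta_1R_1^cR_3^{-\lambda}=R_1^{-\beta+c-\lambda^2+o(1)}\leq R_1^{-(1+c')a}\leq\tau^a.
\end{equation*}
This proves \eqref{eq.gluegoal}, and with it the lemma.

\begin{thebibliography}{WW}

\bibitem{Bourgain89}
J.\ Bourgain,
Bounded orthogonal systems and the $\Lambda(p)$-set problem,
Acta Math.\ 162 (1989) 227--245.

\bibitem{Bourgain93}
J.\ Bourgain,
Fourier transform restriction phenomena for certain lattice subsets and applications to nonlinear evolution equations, I,
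Geom.\ Funct.\ Anal.\ 3 (1993) 107--156.

\bibitem{BD}
J.\ Bourgain, C.\ Demeter,
The proof of the $l^2$ decoupling conjecture,
Ann.\ of Math.\ 182 (2015) 351--389.

\bibitem{BDFKK}
J.\ Bourgain, S.\ J.\ Dilworth, K.\ Ford, S.\ Konyagin, D.\ Kutzarova,
Explicit constructions of RIP matrices and related problems,
Duke Math.\ J.\ 159 (2011) 145--185.

\bibitem{BIK}
W.\ Burstein, A.\ Iosevich, B.\ Krause,
Bourgain's $\Lambda(p)$ selection theorem: a greedy proof with polynomial failure bounds,
arXiv:2609.12566.

\bibitem{DFGGL}
Y.\ Deng, C.\ Fan, S.\ Guo, Z.\ Guo, Y.\ Luo,
Sharp Strichartz estimates on the one-dimensional torus,
arXiv:2609.18670.

\bibitem{FKS}
K.\ Ford, D.\ Kutzarova, G.\ Shakan,
Explicit RIP matrices: an update,
arXiv:2108.01794.

\bibitem{Forney}
G.\ D.\ Forney,
Concatenated Codes,
MIT Press, 1966.

\bibitem{GI}
V.\ Guruswami, P.\ Indyk,
Expander-based constructions of efficiently decodable codes,
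Proc.\ FOCS (2001) 658--667.

\bibitem{KM}
C.\ K\"ummerle, D.\ G.\ Mixon,
Explicit restricted isometries with $k=m^{2/3-o(1)}$,
arXiv:2611.14475.

\bibitem{LW}
I.\ {\L}aba, H.\ Wang,
Decoupling and near-optimal restriction estimates for Cantor sets,
Int.\ Math.\ Res.\ Not.\ (2018) 2944--2966.

\bibitem{Lossless}
Lossless subcritical decoupling for positively curved hypersurfaces,
arXiv:2612.48329.

\bibitem{Mixon}
D.\ G.\ Mixon,
Explicit matrices with the restricted isometry property: Breaking the square-root bottleneck,
arXiv:1403.3427.

\bibitem{Raghavan}
P.\ Raghavan,
Probabilistic construction of deterministic algorithms: Approximating packing integer programs,
J.\ Comput.\ System Sci.\ 37 (1988) 130--143.

\bibitem{Rudin}
W.\ Rudin,
Trigonometric series with gaps,
J.\ Math.\ Mech.\ 9 (1960) 203--227.

\bibitem{SW}
S.\ Szarek, P.\ Wolff,
Radii of Euclidean sections of $\ell_p$-balls,
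arXiv:2410.15118.

\bibitem{Talagrand}
M.\ Talagrand,
Sections of smooth convex bodies via majorizing measures,
Acta Math.\ 175 (1995) 273--300.

\bibitem{Tomas}
P.\ A.\ Tomas,
A restriction theorem for the Fourier transform,
Bull.\ Amer.\ Math.\ Soc.\ 81 (1975) 477--478.

\end{thebibliography}
\end{document}
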